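# The Critical Smoothing Length for Learning with Coulomb Kernels

Claude

*Autonomous unpublished manuscript*

***Abstract*— A generative model can be fitted to $N$ data points by moving its samples in the field of a Coulomb kernel smoothed over a length $\epsilon$. We ask which dynamics this method follows when $N\to\infty$ and $\epsilon\to0$ together. On the torus of dimension $d\ge2$, for compactly supported smoothing, the answer changes at $\epsilon=N^{-1/(d-1)}$, far below the spacing $N^{-1/d}$ of the data. First we prove that above this length the limit is the known population flow, which converges exponentially for positive densities. Next we prove that below it the data points trap the model samples. The limit is then a different equation, whose energy decays only like $t^{-2}$. For the Plummer kernel we obtain both limits, the second under a stronger condition on $\epsilon$. Last we show that the same length decides whether the model memorizes its training set.**

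## I. Introduction

Sample-based methods train a generative model without evaluating a likelihood. Hochreiter and Obermayer [6] give model samples and data opposite charges and move the model samples along the electric field. Their analysis replaces the samples by densities, singles out the Coulomb kernel, and obtains a $1/t$ law for the maximum norm of the density difference. To remove the singularity they propose the Plummer kernel, a smoothed Coulomb kernel, and argue that slight smoothing has little effect. Coulomb GANs [13] use the same kernel.

Later work studies the *population flow*, in which the target is a fixed density. On the torus it converges exponentially if the densities are bounded above and below [2], [3]. Particle approximations of the model are available for a fixed target [9], [10]. Replacing the target by a sample is justified for a fixed smooth kernel [1], with constants that blow up as the smoothing is removed.

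Does learning from many data points with a slightly smoothed kernel actually follow the population flow? A data point has charge $1/N$, so its field is at most of order $1/(N\epsilon^{d-1})$. The field of the density difference is of order one. We prove that comparing these two quantities gives the answer. If $N\epsilon^{d-1}\to\infty$, the model streams past the data points and follows the population flow. This holds even when the kernel density estimate of the data consists of isolated spikes. If $N\epsilon^{d-1}\to0$, model mass is trapped at a rate of order one, and we identify the resulting limit. A $1/t$ law of the form given in [6] holds there exactly, but for the density of the samples that are not yet trapped.

The closest earlier result is due to Garroni, van Meurs, Peletier and Scardia [4]. For two mobile species with a logarithmic kernel, they prove convergence to the expected equation when the smoothing vanishes slowly. They also show failure, for specially prepared dipoles, when it vanishes quickly. Here we locate the transition, in every dimension $d\ge2$ and for independent samples, and determine the limit on both sides.

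The trapping rate is Langevin's recombination rate for ions [8]. We impose no annihilation rule: the rate arises from a smooth flow that conserves mass. Computing captured volume from Gauss's law is also the basis of gravitational allocation [7]. The heuristic of a capture distance at which local and ambient forces balance appears in [11]. Theorem 2 uses the modulated energy method [12].

As in the analysis of [6], model samples move freely. As in its learning rule, the data stay fixed. The cases that remain open are listed after Theorem 4.

## II. Cost Function and Two Limit Dynamics

We work on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, $d\ge2$. The initial model $\mu_0$ and the data law $\nu$ are Lipschitz probability densities. We put $\alpha=\min\mu_0$ and $A=\max\mu_0$. The data $y_1,\dots,y_N$ have empirical measure $\nu_N$, and $W_1$ is the Wasserstein distance.

Let $-\Delta G=\delta-1$ and $K=-\nabla G$. For a function $f$ on $\mathbb R^d$ and $0<\epsilon\le1$, write $f_\epsilon=\epsilon^{-d}f(\cdot/\epsilon)$. We smooth with a radial probability density $\eta$ of one of two types.

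- **Compact:** $\eta=\zeta*\zeta$, where $\zeta$ is a smooth radial probability density supported in $\{|x|\le1/2\}$.
- **Plummer:** $\eta\propto(1+|x|^2)^{-(d+2)/2}$. This replaces $|x|$ by $\sqrt{|x|^2+\epsilon^2}$ in the Coulomb kernel.

In both cases $\eta=\zeta*\zeta$ for a radial probability density with
$$\zeta(x)\le C(1+|x|)^{-d-2}.\tag{1}$$
Indeed, the Plummer density is a normal mixture with inverse gamma variance, and the inverse gamma law is infinitely divisible [5]. So $\zeta$ can be taken to be a normal mixture, which is radially decreasing. It is bounded because $\hat\zeta=\hat\eta^{1/2}$ is integrable, and $\eta(x)\ge\zeta(|x|+1)\int_{|z|\le1}\zeta$ gives (1).

The **energy function** is $\frac12\iint(G*\eta_\epsilon)(x-z)\,d(\mu-\nu_N)(x)\,d(\mu-\nu_N)(z)$. With $K^\epsilon=K*\eta_\epsilon$, the **learning dynamics** is
$$\partial_t\mu+\operatorname{div}(\mu v)=0,\qquad v=K^\epsilon*(\mu-\nu_N)+\xi .\tag{2}$$
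Exact gradient descent has $\xi=0$. The error field $\xi$ will account for finite batches and learning rates. It is smooth in space and piecewise continuous in time, and we assume $\|\xi\|:=\sup(|\xi|+|\operatorname{div}\xi|)\le1$. Since $v$ is smooth in space, $\mu_t$ is a Lipschitz density.

We fix a time horizon $T$. Unless stated otherwise, constants depend only on $d,\zeta,\mu_0,\nu,T$.

Let $S$ be the area of the unit sphere and $h(s)=\int_{|x|<s}\eta$. By Gauss's law the smoothed field in $\mathbb R^d$ is
$$K_0^\epsilon(x)=\frac{h(|x|/\epsilon)\,x}{S|x|^d}.$$
Since $\eta(0)>0$, we have, for $j\le2$,
$$|K_0^\epsilon(x)|\asymp|x|(|x|+\epsilon)^{-d},\qquad|\nabla^jK_0^\epsilon(x)|\le C(|x|+\epsilon)^{1-d-j}.\tag{3}$$
Moreover $K^\epsilon=K_0^\epsilon+O(1)$ on $[-\frac12,\frac12]^d$. This holds because $K-x/(S|x|^d)$ is bounded on $[-\frac34,\frac34]^d$ and uniformly locally integrable, while $\eta_\epsilon(z)\le C\epsilon^2|z|^{-d-2}$.

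*Definition 1 (Limit dynamics):* The **population flow** starts at $\mu_0$ and solves
$$\partial_t\mu^{\rm pop}+\operatorname{div}(\mu^{\rm pop}u)=0,\qquad u=K*(\mu^{\rm pop}-\nu).$$
The **recombination flow** is $\mu^{\rm rec}=m+\nu-n$, where $m_0=\mu_0$, $n_0=\nu$, and
$$\partial_tm+\operatorname{div}(mE)=-mn,\qquad\partial_tn=-mn,\qquad E=K*(m-n).\tag{4}$$

Here $m$ is the free model density, $n$ the unmatched data density, and $\nu-n$ the trapped model density.

By [3, Proposition 1.1 and Theorem 1.2], the population flow exists globally, is unique among bounded solutions, and stays Hölder continuous. If $\mu_0,\nu\ge\lambda>0$, then $\|u_t\|_2\le e^{-\lambda t}\|u_0\|_2$. Schauder estimates, applied to $u$ and to $\partial_tu=-K*\operatorname{div}(\mu^{\rm pop}u)$, show that $u$ is Lipschitz on $[0,T]\times\mathbb T^d$.

*Theorem 1 (Recombination flow):* System (4) has a unique Lipschitz solution on every $[0,T]$. It satisfies
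$$\min m_t=\frac{\alpha}{1+\alpha t},\qquad\max m_t=\frac1{t+A^{-1}},\qquad\frac{\|E_0\|_2}{1+At}\le\|E_t\|_2\le\frac{\|E_0\|_2}{1+\alpha t}.\tag{5}$$
If $\mu_0\nu E_0\not\equiv0$, the two flows of Definition 1 agree on no interval $[0,T]$.

*Proof.* When $\int(m-n)=0$, system (4) is equivalent to
$$\partial_tm+E\cdot\nabla m=-m^2,\qquad n_t=\beta_t\nu,\qquad\beta_t=\exp\Big(-\int_0^tm_s\,ds\Big).\tag{6}$$
Take a continuous $\rho$ on $[0,T]\times\mathbb T^d$ with $|\rho|\le\max(A,\|\nu\|_\infty)$. The field $K*\rho$ is bounded and log-Lipschitz, uniformly in $\rho$. Its flow $X_t$ and the inverse flow are therefore uniformly Hölder and depend continuously on $\rho$. Define
$$m_t=\frac{\mu_0}{1+t\mu_0}\circ X_t^{-1},$$
and define $n$ by (6). Schauder's theorem gives a fixed point of $\rho\mapsto m-n$. It is Hölder, so $E$ is Lipschitz in space, and then $m,n$ are Lipschitz. The total charge $Z=\int(m-n)$ obeys $\dot Z=-Z\int m$, so it vanishes.

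For two solutions, (6) gives $\|E_t-E_t'\|_\infty\le C\sup_{s\le t}\|m_s-m_s'\|_\infty$. Gronwall's lemma along characteristics yields uniqueness.

The formula for $m$ gives its extrema. The bounds on $\|E\|_2$ follow from $\frac12\frac d{dt}\|E\|_2^2=-\int m|E|^2$.

If the two flows agree, subtracting their equations gives $\operatorname{div}((\nu-n)E)=0$. Since $E$ is a gradient, $\int(\nu-n)|E|^2=0$. Dividing by $t$ and letting $t\to0$ gives $\int\mu_0\nu|E_0|^2=0$. ■

For positive densities $\mu_0\ne\nu$, the Coulomb energy therefore decays exponentially along one flow and exactly like $t^{-2}$ along the other.

## III. The Critical Length and Convergence to the Limits

### A. Weak data fields

*Theorem 2 (Population limit):* For all data and all $\epsilon$,
$$\sup_{t\le T}W_1(\mu_t,\mu_t^{\rm pop})+\Big(\int_0^T\!\!\int|v-u|^2d\mu_t\,dt\Big)^{1/2}\le C\big(\epsilon+\|\xi\|+\|K^\epsilon*(\nu_N-\nu)\|_\infty\big).$$

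*Proof.* Put $\sigma=\mu-\mu^{\rm pop}$, $H=K*\zeta_\epsilon*\sigma$ and $V=\zeta_\epsilon*H$. Then $v-u=V+f$, where
$$f=K^\epsilon*(\nu-\nu_N)+(\eta_\epsilon*u-u)+\xi.$$
The norm $\|f\|_\infty$ is bounded by the right side of the claim. From $\partial_t\sigma=-\operatorname{div}(\mu(V+f)+\sigma u)$ we get
$$\frac12\frac d{dt}\|H\|_2^2=-\int V\cdot(V+f)\,d\mu-\int H\cdot\zeta_\epsilon*(u\sigma).$$
Write $\zeta_\epsilon*(u\sigma)=u\operatorname{div}H+\mathcal R$. Since $H$ is a gradient,
$$\Big|\int(H\cdot u)\operatorname{div}H\Big|=\Big|\int\nabla u:\big(H\otimes H-\tfrac12|H|^2I\big)\Big|\le C\|H\|_2^2 .$$
Let $\chi=(1+|x|^2)^{-(d+1)/2}$. By (1), $|x|\zeta\le C\chi\le C\chi*\zeta$. Since $u$ is Lipschitz and $|\sigma|\le\sigma+2\mu^{\rm pop}$,
$$|\mathcal R|\le C\epsilon\,\chi_\epsilon*\zeta_\epsilon*(\sigma+2\mu^{\rm pop})\le C\epsilon\,|\chi_\epsilon*\operatorname{div}H|+C\epsilon .$$
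As $\nabla\chi\in L^1$, this gives $\|\mathcal R\|_2\le C\|H\|_2+C\epsilon$. Therefore
$$\frac d{dt}\|H\|_2^2+\int|V|^2d\mu\le\|f\|_\infty^2+C\|H\|_2^2+C\epsilon^2 .$$
We conclude by Gronwall's lemma, using $H_0=0$ and $W_1(\mu,\mu^{\rm pop})\le\|H\|_2+C\epsilon$. ■

### B. Traps force recombination

Put $r_*=N^{-1/(d-1)}$.

*Definition 2 (Traps):* Disjoint closed balls $B_a$, centred at data points $y_a$ and with radii $r_a\le\min(r_*,\frac14)$, are **traps with bound $A'$** if for all $t\le T$:

1. every data point lies in one of the concentric half-radius balls $B_a'$;
2. $v\cdot\hat n<0$ on $\partial B_a$, where $\hat n$ is the outer normal;
3. $\mu_t\le A'$ outside $\bigcup B_a'$.

*Theorem 3 (Recombination limit):* Suppose that traps exist, and let $\Omega$ be the complement of their union. Put $W=W_1(\nu_N,\nu)$ and
$$\gamma=\int_{|x|\ge\min_a r_a/2}\eta_\epsilon,\qquad\omega=W\log(2+1/W)+\epsilon+\gamma+\|\xi\|.$$
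Then for $t\le T$, with $C$ depending also on $A'$,
$$W_1(\mu_t,\mu_t^{\rm rec})+\|\mu_t-m_t\|_{L^1(\Omega)}+\sum_a\big|\mu_t(B_a)-(1-\beta_t(y_a))\nu_N(B_a)\big|\le C\omega .$$

*Proof.* The traps have total volume at most $CNr_*^d=Cr_*$. Since $\nu$ is bounded, $r_*\le N^{-1/d}\le CW$. Define the unmatched charge and the volume flux of a trap by
$$q_a=(\nu_N-\mu)(B_a),\qquad\phi_a=\int_{\partial B_a}|v\cdot\hat n|=-\int_{B_a}\operatorname{div}v .$$
We have $\sum\phi_a\le\|\operatorname{div}v\|_1\le3$. Put
$$w=\mu-m,\qquad w_a=q_a-\beta_t(y_a)\nu_N(B_a),\qquad D=\int_\Omega|w|+\sum_a|w_a| .$$

*Step 1: the divergence.* We have $\operatorname{div}v=\eta_\epsilon*(\mu-\nu_N)+\operatorname{div}\xi$. Split $\mu-\nu_N$ into its part in $\bigcup B_a'$ and the rest. The first part has total variation at most 2, and convolution moves at most a fraction $\gamma$ of it out of its own trap. The rest has density at most $A'$, and its $L^1$ distance from $m$ is at most $D+Cr_*$. Since $\|\eta_\epsilon*m-m\|_1\le C\epsilon$, we obtain
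$$\|\operatorname{div}v-m\|_{L^1(\Omega)}\le D+C\omega,\qquad\sum_a|\phi_a-q_a|\le C\omega.\tag{7}$$

*Step 2: the field.* We have $\mu-\nu_N-(m-n)=\sigma_1+\sigma_2$, where
$$\sigma_1=w1_\Omega-m1_{\Omega^c}-\sum_aw_a\delta_{y_a},$$
$$\sigma_2=\sum_a\big[(\mu-\nu_N)1_{B_a}+q_a\delta_{y_a}\big]+\beta_t\Big(\nu-\sum_a\nu_N(B_a)\delta_{y_a}\Big).$$
Their total variations are at most $D+Cr_*$ and 6, respectively. Each square bracket has mass zero and $\beta_t$ is Lipschitz, so
$$\Big|\int\varphi\,d\sigma_2\Big|\le CW\|\varphi\|_{W^{1,\infty}}.\tag{8}$$
Cut $K$ smoothly at radius $\min(W,\frac14)$. The inner part has $L^1$ norm at most $CW$. The outer part has $W^{1,1}$ norm at most $C\log(2+1/W)$. Duality and (8) give $\|K*\sigma_2\|_1\le C\omega$. Since
$$v-E=K^\epsilon*(\sigma_1+\sigma_2)+(\eta_\epsilon*E-E)+\xi,$$
it follows that
$$\|v-E\|_1\le C(D+\omega).\tag{9}$$

*Step 3: cancellation of boundary terms.* By (2) and (6),
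$$\partial_tw+\operatorname{div}(wv)=-(v-E)\cdot\nabla m-m(\operatorname{div}v-m).$$
Multiply by $\operatorname{sign}w$ and integrate over $\Omega$. The field leaves $\Omega$ along its whole boundary, so (7) and (9) give
$$\frac d{dt}\int_\Omega|w|+\int_{\partial\Omega}|w||v\cdot\hat n|\le C(D+\omega).\tag{10}$$
Next, $\dot q_a=-\int_{\partial B_a}(w+m)|v\cdot\hat n|$ implies
$$\dot w_a=-m(y_a)w_a-m(y_a)(\phi_a-q_a)-\int_{\partial B_a}w|v\cdot\hat n|+O(r_*\phi_a).$$
By (7),
$$\frac d{dt}\sum_a|w_a|\le\int_{\partial\Omega}|w||v\cdot\hat n|+C\omega.\tag{11}$$
The boundary terms cancel in the sum of (10) and (11), so $\dot D\le C(D+\omega)$. Since $D(0)\le Cr_*$, we get $D\le C\omega$. The bound on $W_1$ follows from (8) and $\mu-\mu^{\rm rec}=\sigma_1+\sigma_2+\nu_N-\nu$. ■

### C. Formation of traps

Captured charge repels itself and could push mass out again. We exclude this by controlling its dipole moment. For distinct data points define
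$$\Gamma=1+\max_i\frac1N\sum_{j\ne i}|y_i-y_j|^{1-d},\qquad\ell=(N\Gamma)^{-1/(d-1)} .$$
Then $\ell\le r_*$, and the data are $\ell$-separated. Put $\tau=0$ for compact smoothing and $\tau=\epsilon^2/(N\ell^{d+2})$ for Plummer smoothing.

*Lemma 1 (Single traps):* For every $T$ there are $c,\kappa,A'>0$ with the following property. If $\epsilon/\ell$, $\tau$ and $\|\xi\|$ are at most $c$, then the balls of radius $r=\kappa\ell$ around all data points are traps with bound $A'$.

*Proof.* In this proof $C$ depends only on $d$ and $\eta$. Put $A_1=Ae^T$ and $q_*=\frac12e^{-2A_1T}$. We choose a small $\theta$ and set $A'=2A_1h(\theta)^{-2/q_*}$. We then choose a small $\kappa$, and last a small $c\le\kappa/2$.

Define the cores $Q_a=\{|x-y_a|<\theta\epsilon\}$, the dipole moments $P_a=\int_{Q_a}(x-y_a)\,d\mu$, and $q_a=1/N-\mu(B_a)$. Consider the inequalities
$$Nq_a\ge q_*,\qquad N|P_a|\le\theta^{3/2}\epsilon,\qquad\mu\le A'\ \text{ outside the cores}.\tag{12}$$
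They are strict at $t=0$, where $Nq_a\ge1-CA\kappa^d\ge\frac34$ and $N|P_a|\le CAc^d\epsilon$. By continuity it suffices to assume (12) up to some time $t\le T$ and to show that the inequalities are still strict at that time.

*Step 1: the field points inward.* Place $y_a$ at the origin. Every core has mass at most $1/N$. Hence, on $B_a$,
$$v(x)=-\frac1NK_0^\epsilon(x)+\int_{Q_a}K_0^\epsilon(x-z)\,d\mu(z)+\mathcal R(x),\qquad|\mathcal R|\le CA'\Gamma.\tag{13}$$
The remainder collects the other data points and cores, the mass outside the cores, the periodic correction, and $\xi$.

Consider the shell $\theta\epsilon\le|x|\le r$. By Taylor's formula and (3), the integral in (13) differs there from $\mu(Q_a)K_0^\epsilon(x)$ by at most
$$C(|x|+\epsilon)^{-d}\big(|P_a|+\theta^2\epsilon/N\big)\le C\theta^{1/2}|K_0^\epsilon(x)|/N .$$
On the shell we also have $|K_0^\epsilon|/N\ge\theta\kappa^{1-d}\Gamma/C$, and the mass of the shell is at most $CA'\kappa^d/N$. Therefore
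$$|v+q_aK_0^\epsilon|\le C\Big(\theta^{1/2}+\frac{A'\kappa^{d-1}}\theta\Big)\frac{|K_0^\epsilon|}N\le\frac{q_a}2|K_0^\epsilon|\quad\text{on the shell}.\tag{14}$$
Trajectories thus move monotonically inward through the shell. The volume flux through each of its spheres is at most $\frac32q_a$.

*Step 2: the density.* Along a trajectory the logarithmic growth rate of $\mu$ is $-\operatorname{div}v\le\eta_\epsilon*\nu_N+c$. Data at distance at least $r$ contribute nothing in the compact case. In the Plummer case they contribute at most $C\epsilon^2r^{-d-2}/N=C\kappa^{-d-2}\tau$, because they are $r$-separated.

So the rate is at most 1 outside the balls, and $\mu\le A_1$ there and on their boundaries. In the shell the rate is at most $1+\eta_\epsilon(x)/N$. By (14) the inward speed at radius $s$ is at least $q_*h(s/\epsilon)/(2NSs^{d-1})$. During the passage through the shell,
$$\int\frac{\eta_\epsilon}N\,dt\le\frac2{q_*}\int_\theta^\infty\frac{h'(s)}{h(s)}\,ds=-\frac2{q_*}\log h(\theta).$$
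Hence $\mu\le A'/2$ outside the cores.

*Step 3: the charge.* The flux bound gives $\dot q_a\ge-\frac32A_1q_a$, so $Nq_a\ge\frac32q_*$.

*Step 4: the dipole moment.* We have
$$\dot P_a=\int_{Q_a}v\,d\mu-\int_{\partial Q_a}x\,\mu\,v\cdot\hat n.$$
Insert (13). The self-interaction integrates to zero because $K_0^\epsilon$ is odd. With $\Lambda=\eta(0)/(dN\epsilon^d)$ we have $K_0^\epsilon(x)/N=\Lambda x+O(\Lambda|x|^2/\epsilon)$. The boundary term is $O(A'\theta\epsilon/N)$. Thus
$$N|\dot P_a+\Lambda P_a|\le C\Lambda\theta^2\epsilon+CA'\Gamma .$$
Since $\Gamma/\Lambda\le C(\epsilon/\ell)^{d-1}\epsilon$, integration gives
$$N|P_a|\le C(\theta^2+A'c^{d-1})\epsilon\le\tfrac12\theta^{3/2}\epsilon.$$
So (12) and (14) hold on $[0,T]$, and they imply the three properties of Definition 2. ■

Random data in dimension $d\ge3$ contain a few very close points. We can group such points if, for a fixed $J$,
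$$\#\{i:|y_i-x|\le s\}\le J(1+Ns^{d-1/2})\quad\text{for all }x,s.\tag{15}$$
Under (15), a ball of radius $R_N=N^{-1/(d-1/2)}$ contains at most $2J$ points. Summation over dyadic shells gives, for $s\le R$,
$$\frac1N\sum_{|x-y_i|\le R}(|x-y_i|+s)^{1-d}\le C\Big(\frac1{Ns^{d-1}}+R^{1/2}\Big).\tag{16}$$

*Lemma 2 (Shared traps):* Assume compact smoothing and (15). There is $T_0>0$, depending only on $d,\eta,A,J$, with the following property. If $N$ is large and $N\epsilon^{d-1}$ is small, then traps with bound $3A$ and $\gamma=0$ exist on $[0,T_0]$.

*Proof.* Fix a large $L\ge12$. Start with one group per data point, with radius $s_a=\epsilon$. Whenever $s_a\ge s_b$ and $|y_a-y_b|\le Ls_a$, merge group $b$ into group $a$ and multiply $s_a$ by $L+1$.

A group of $j$ points has radius at most $(L+1)^{j-1}\epsilon$. The first group to exceed $2J$ points would have at most $4J$ points and radius below $R_N$, which is impossible. At the end, therefore,
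$$s_a\le(L+1)^{2J}\epsilon,\qquad|y_a-y_b|>L\max(s_a,s_b)\quad(a\ne b).$$
Set $r_a=4s_a$.

Assume up to some time $t\le T_0\le1$ that $N\mu(B_a)\le\lambda\le1$ for all $a$, and that $\mu\le3A$ outside $\bigcup B_a'$. On the shell $2s_a\le|x-y_a|\le4s_a$, the data of group $a$ produce, through $K_0^\epsilon$, an inward radial field of at least $s_a^{1-d}/(CN)$. By (3) and (16), all other contributions together are at most
$$C\Big(1+\frac{(Ls_a)^{1-d}}N+\frac{\lambda\epsilon^{1-d}}N\Big),$$
with $C$ independent of $L$ and $\lambda$. Choose $L$ large, then $\lambda$ small, then $N\epsilon^{d-1}$ small. The field then points inward on every shell.

Outside $\bigcup B_a'$ we have $\eta_\epsilon*\nu_N=0$, so $\mu\le eA<3A$ there. The volume flux into $B_a$ is at most $2J/N+|B_a|$. Hence $N\mu_t(B_a)\le C(r_*+t)<\lambda$ if $T_0$ is small and $N$ is large. Both assumptions hold initially and remain strict, so they persist up to $T_0$. ■

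### D. Random data

We call a sample **thinned** if every point with a neighbour closer than $r_*$ has been deleted. The proof below shows that this removes only a vanishing fraction of the points.

*Theorem 4 (Critical length):* Let the data be independent with law $\nu$. Let $N\to\infty$, $\epsilon\to0$ and $\|\xi\|\to0$. The following limits hold in probability, in $W_1$, uniformly on the stated time intervals.

**(A)** If $N\epsilon^{d-1}\to\infty$, then $\mu\to\mu^{\rm pop}$ on every $[0,T]$. This holds for both types of smoothing, with or without thinning.

**(B)** If $N\epsilon^{d-1}\to0$ and the smoothing is compact, then $\mu\to\mu^{\rm rec}$ on a fixed interval $[0,T_0]$ with $T_0>0$. The limit holds on every $[0,T]$ if $d=2$, or if the sample is thinned, or if $\epsilon=o(N^{-2/d})$.

**(C)** For Plummer smoothing, $\mu\to\mu^{\rm rec}$ on every $[0,T]$ if $\epsilon=o(N^{-1/2-2/d})$. For a thinned sample, $\epsilon=o(N^{-3/(2d-2)})$ suffices.

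*Proof.* We have $W_1(\nu_N,\nu)\to0$ almost surely. We first show that (15) holds with probability tending to one.

For $s=2^{-j}$, $j\ge1$, choose $Cs^{-d}$ balls of radius $2s$ such that every ball of radius $s$ lies in one of them. The number of data points in each is binomial with mean at most $C_1Ns^d$. Let $k=J'(1+Ns^{d-1/2})$ with $J'\ge\max(eC_1,2d+2)$. By Chernoff's bound, this number reaches $k$ with probability at most
$$(eC_1Ns^d/k)^k\le s^{k/2}\le s^{d+1}2^{-Ns^{d-1/2}}.$$
The total failure probability is at most $C\sum_ss\,2^{-Ns^{d-1/2}}$, which tends to zero by dominated convergence. This proves (15).

Thinning deletes on average at most $CN^2r_*^d=o(N)$ points. It therefore preserves $W_1(\nu_N,\nu)\to0$, and preserves (15) with a larger $J$.

For (A), cut $K^\epsilon$ smoothly at a fixed radius $R$. By (16), the inner part contributes at most $C(1/(N\epsilon^{d-1})+R^{1/2})$ to $\|K^\epsilon*(\nu_N-\nu)\|_\infty$. The outer part converges uniformly to a Lipschitz function, so its contribution tends to zero. Let $R\to0$ and apply Theorem 2.

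The first claim of (B) follows from Lemma 2 and Theorem 3. For the remaining claims, let $s_{\min}$ be the smallest distance between data points. By (16), $\ell\ge\min(s_{\min},r_*)/C$. For a thinned sample this gives $\ell\ge r_*/C$. Without thinning, $\Pr(s_{\min}<s)\le CN^2s^d$, so $N^{-2/d}/\ell$ is bounded in probability. For $d=2$ we have $N^{-2/d}=r_*$.

In each listed case, $\epsilon/\ell\to0$ and $\tau\to0$ in probability. Lemma 1 supplies traps with $\gamma\le C(\epsilon/\ell)^2$, and Theorem 3 applies. ■

By Theorem 1 the two limits differ whenever $\mu_0\nu E_0\not\equiv0$, so the exponent $1/(d-1)$ is sharp for compact smoothing. Three questions are not settled here:

- the limit when $N\epsilon^{d-1}$ tends to a general positive constant;
- whether (B) holds beyond $T_0$ for all unthinned samples in $d\ge3$;
- whether (C) extends all the way to the critical length.

## IV. Application: Memorization of the Training Set

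### A. The memorized fraction

Let $s_N=N^{-1/(d-3/4)}$, so that $r_*\ll s_N\ll R_N\ll N^{-1/d}$. Let $U$ be the set of points within $s_N$ of the data. Its volume tends to zero, so a fresh sample from $\nu$ misses it with probability tending to one. We call $M_t=\mu_t(U)$ the **memorized fraction**.

*Corollary 1 (Memorization):* In cases (B) and (C) of Theorem 4, on the stated intervals, $M_t\to1-\int m_t$. In case (A),
$$\int_0^T\!\!\int_U|u|^2d\mu_t\,dt\to0,$$
and if $u\ne0$ almost everywhere, then $\int_0^TM_t\,dt\to0$. All limits are in probability.

*Proof.* The traps lie in $U$ and $|U|\to0$. The first claim therefore follows from the $L^1$ bound of Theorem 3.

For (A), let $\Theta(x)=x(1+|x|^2/s_N^2)^{-1/2}$. Then $|\Theta|\le s_N$ and $0\le\nabla\Theta\le I$, with $\nabla\Theta\ge I/3$ on $|x|\le s_N$. Let $\chi$ be a standard cutoff that equals 1 on $|x|\le R_N/2$ and vanishes for $|x|\ge R_N$. Define
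$$\psi(t,x)=u(t,x)\cdot\sum_i(\chi\Theta)(x-y_i).$$
At most $2J$ terms are nonzero at any point. Hence
$$|\psi|+|\partial_t\psi|\le Cs_N,\qquad|\nabla\psi|\le C,\qquad u\cdot\nabla\psi\ge\tfrac13|u|^21_U-Cs_N/R_N .$$
Integrating $\frac d{dt}\int\psi\,d\mu=\int(\partial_t\psi+v\cdot\nabla\psi)\,d\mu$ in time gives
$$\int_0^T\!\!\int_U|u|^2d\mu\,dt\le C\frac{s_N}{R_N}+C\int_0^T\!\!\int|v-u|\,d\mu\,dt.$$
The right side tends to zero by Theorem 2.

For the last claim, split $U$ according to whether $|u|>\lambda$. The first part has vanishing time-integrated mass. That of the second is asymptotically at most $\int_0^T\mu_t^{\rm pop}(|u|\le\lambda)\,dt$, which tends to zero with $\lambda$. ■

The condition on $u$ holds, for example, if $\nu\equiv1$ and $\mu_0\ne1$ almost everywhere. Then $\mu^{\rm pop}$ follows a logistic equation along trajectories, so $\operatorname{div}u\ne0$ almost everywhere.

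The recombination flow can be solved exactly for a uniform initial model. By (5) and (6), for every data law $\nu$,
$$m_t\equiv\frac1{1+t},\qquad\mu_t^{\rm rec}=\frac{1+t\nu}{1+t},\qquad M_t\to\frac t{1+t}.$$
In this limit the model approaches $\nu$ only by copying training points, and its other samples remain uniform. By (5), the normalized free density also tends to the uniform one for every positive $\mu_0$, whatever the data law.

### B. Finite batches and learning rates

At step $j$, draw $N_x$ fresh samples from the current model, with empirical measure $\hat\mu_j$. Compute $v_j=K^\epsilon*(\hat\mu_j-\nu_N)$ and compose the generator with $x\mapsto x+\Delta t\,v_j(x)$.

Put $L_\epsilon=1+\|K^\epsilon\|_{C^{d+1}}\le C\epsilon^{-2d-1}$. If $L_\epsilon\Delta t$ is small, the linear interpolation of a step has velocity $v_j\circ(\mathrm{id}+sv_j)^{-1}$ for $0\le s\le\Delta t$. It solves (2) with
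$$\|\xi\|\le CL_\epsilon^2\Delta t+C\max_j\|K^\epsilon*(\hat\mu_j-\mu_{j\Delta t})\|_{C^1}.$$
By the variance formula in the Hilbert space $H^{d+1}\subset C^1$, each term in the maximum has second moment at most $CL_\epsilon^2/N_x$. There are $O(1/\Delta t)$ terms. So $\|\xi\|\to0$ in probability if $\Delta t=\epsilon^{4d+3}$ and $N_x\ge\epsilon^{-8d-6}$. These exponents are not optimized. They show that Theorem 4 and Corollary 1 hold for the sample-based algorithm with a batch size and a number of steps polynomial in $1/\epsilon$.
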